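\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\len}{\operatorname{len}}

\begin{document}

\title{A Sharp Form of the Infinite-Index Criterion\\ for Open Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider Gale--Stewart games with an open winning set on the full tree over $k\ge2$ letters. Kraizberg attached to such a game a subgroup of the free group, and showed that Player~2 can win when its index is infinite. We give the optimal quantitative form of this criterion. If the index is infinite, then at least $M_k(n)$ of the $k^n$ sequences of actions of Player~2 keep the play out of the winning positions for $n$ rounds, whatever Player~1 does. Here $M_k(n)$ is explicit, $M_k(n)\sim k^n/\sqrt{\pi kn}$ for fixed $k$, and the bound is attained for all $k$ and $n$. When $k\ge3$ or $n$ is even, the same bound holds as soon as the index is at least $2n$, while for index at most $n$ there may be no such sequence. We also show that if Player~1 can win with a finite set $Z$ of winning positions, then at most $k\lceil\log_k|Z|\rceil+1$ of them suffice to generate a subgroup of finite index.
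\end{abstract}

\section{Introduction}

In a Gale--Stewart game two players take turns choosing letters from an alphabet $\A$, each of them seeing all earlier choices. Player~1 wins if the resulting infinite sequence lies in a given set $W\subseteq\A^{\N}$. When $W$ is open, it consists of the sequences that have a prefix in some set $Z$ of finite positions, and by the theorem of Gale and Stewart~\cite{GS} one of the players has a winning strategy.

Kraizberg~\cite{K} found an algebraic criterion that can identify this player. Let $|\A|=k$ be finite. Erase the actions of Player~1 from every position in $Z$, and let $d$ be the index, in the free group on $\A$, of the subgroup generated by the remaining words. If $d=\infty$, then Player~2 has a winning strategy \cite[Theorem~2.8]{K}. Moreover, if Player~1 can win and the positions of $Z$ last at most $n$ rounds, then $d\le n$, and at most $(k-1)n+1$ positions suffice to generate a subgroup of finite index \cite[Theorem~5.1 and the remarks after it]{K}. The proof uses maximal prefix codes. For bifix codes, the relation between maximality and finite index had been developed by Berstel et al.~\cite{BDPRR} and Berth\'e et al.~\cite{FIB}.

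These results provide one winning strategy. We show that a large index provides exponentially many, so many that Player~2 has a substantial chance when playing at random. For example, let $k=2$ and $d=\infty$, and suppose that the positions of $Z$ last at most $n$ rounds. Then at least
\[
\binom{n-1}{\lfloor (n-1)/2\rfloor}
\]
of the $2^n$ sequences of actions of Player~2 win against every strategy of Player~1, and this number cannot be increased. Theorem~\ref{thm:main} gives the optimal number for every $k$. When $k\ge3$ or $n$ is even, it also replaces the hypothesis $d=\infty$ by $d\ge2n$, which is optimal up to a factor of two. Theorem~\ref{thm:small} improves the second part of Kraizberg's result: it bounds the number of positions needed by a quantity logarithmic in $|Z|$, whereas $(k-1)n+1$ can be as large as $|Z|$.

The main step is a lower bound on the tail of the return time of a random walk along the directed edges of a Schreier graph. The closest earlier result that we know is due to Gurel-Gurevich and Nachmias \cite[Theorem~1.1]{GN}. They proved that on an infinite, connected, locally finite undirected graph, the return time to a vertex $v$ is at least $t$ with probability at least $1/(4\deg(v)\sqrt t)$. They asked whether the half-line is exactly extremal when $\deg(v)=1$, and observed that their proof extends to finite graphs for $t$ up to the square of the resistance diameter. We borrow from them the idea of following a potential along the walk and bounding its increments by the flow through its level sets. For lazy walks on Eulerian digraphs, related estimates on transition probabilities, up to constant factors, were obtained by Boczkowski, Peres and Sousi~\cite{BPS}.

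Our setting differs from that of~\cite{GN} in two ways. The walk is not reversible, and in the finite case we know only the number of vertices, so the resistance diameter may be bounded. We therefore use a potential whose sources are spread over the graph. They are chosen by a fixed point argument, in such a way that the comparison with the half-line loses nothing.

Section~\ref{sec:prelim} contains the definitions, the main results and the extremal games. The bound on return times is proved in Section~\ref{sec:return} and applied to games in Section~\ref{sec:alg}. Small generating sets are constructed in Section~\ref{sec:small}. Section~\ref{sec:further} describes an extension and the cases that remain open.

\section{Preliminaries on Open Games}\label{sec:prelim}

\subsection{Definitions and Main Results}

Throughout, $\A$ is a finite alphabet with $k\ge2$ letters, $F$ is the free group on $\A$, and $T=\A^{<\N}$. A \emph{word} is a finite sequence of letters of $\A$, without inverses. We identify it with its product in $F$, and write $\langle C\rangle$ for the subgroup generated by a set $C$ of words. A \emph{prefix code} is a set of nonempty words none of which is a prefix of another.

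In a play $\langle a_1,a_2,\dots\rangle$, Player~1 chooses the actions with odd index and Player~2 those with even index. The pair $a_{2i-1},a_{2i}$ is the $i$-th \emph{round}. For a position $p\in T$, let $[T_p]$ be the set of plays that extend $p$. We consider the game $(T,W)$ with
\[
W=\bigcup_{p\in Z}[T_p],\qquad Z\subseteq T .
\]
We always assume that the positions of $Z$ have length at least $2$, since otherwise Player~1 wins at once. The \emph{depth} of $Z$ is $\sup_{p\in Z}\lfloor\len(p)/2\rfloor$, and it may be infinite.

\begin{definition}
A \emph{relabelling} $x$ assigns a permutation $x_q$ of $\A$ to each position $q$ of odd length. For $p=\langle a_1,\dots,a_m\rangle$, let $c_x(p)$ be the word of length $\lfloor m/2\rfloor$ whose $i$-th letter is $x_{\langle a_1,\dots,a_{2i-1}\rangle}(a_{2i})$. Put $C_x(Z)=\{c_x(p):p\in Z\}$.
\end{definition}

If all the permutations are trivial, $c_x(p)$ is the list of actions of Player~2. In this case we write $\hat p$ and $\hat Z$ for $c_x(p)$ and $C_x(Z)$. The maps $c_x$ of~\cite{K} are those in which $x_q$ is a cyclic shift that depends only on the length and the last letter of $q$.

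Fix a relabelling $x$. A word $w=w_1\cdots w_n$ defines a strategy $s_w$ of Player~2: at a position $q$ of length $2i-1$, with $i\le n$, play $x_q^{-1}(w_i)$, and after round $n$ play a fixed letter. An infinite sequence $\omega\in\A^{\N}$ defines a strategy $s_\omega$ in the same way.

\begin{definition}
A word $w$ is \emph{safe} if none of its prefixes belongs to $C_x(Z)$. We denote by $N_n$ the number of safe words of length $n$.
\end{definition}

Let $w\in\A^n$. A position $p$ of length at most $2n+1$ is consistent with $s_w$ exactly when $c_x(p)$ is a prefix of $w$. Thus $w$ is safe exactly when $s_w$ keeps the play out of $Z$ during the first $2n+1$ moves, whatever Player~1 does. In particular, \emph{if $Z$ has depth at most $n$, then $N_n$ is the number of winning strategies among the $k^n$ strategies $s_w$.}

For $n\ge1$ define, with the convention $0^0=1$,
\[
M_k(n)=\sum_{j=0}^{n-1}\binom{n-1}{j}\binom{j}{\lfloor j/2\rfloor}(k-2)^{n-1-j}.
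\]
For instance, $M_2(n)=\binom{n-1}{\lfloor(n-1)/2\rfloor}$, and $M_3(n)=1,2,5,13,35,\dots$. We can now state the main result.

\begin{theorem}\label{thm:main}
Let $x$ be a relabelling, let $d=[F:\langle C_x(Z)\rangle]$, and let $n\ge1$.
\begin{enumerate}
\item If $d=\infty$, then $N_n\ge M_k(n)$.
\item If $d<\infty$, and either $k\ge3$ or $n$ is even, then
\[
N_n\ge\min\Bigl\{1,\frac{d-n}{n}\Bigr\}\,M_k(n).
\]
In particular, in these cases $d\ge2n$ implies $N_n\ge M_k(n)$.
\end{enumerate}
\end{theorem}

If $N_n\ge1$ for all $n$, K\"onig's lemma gives a sequence $\omega$ all of whose prefixes are safe, and then $s_\omega$ is winning. Hence the first part contains \cite[Theorem~2.8]{K}. The next statement shows that $M_k(n)$ cannot be increased in either part, and that the threshold $2n$ cannot be lowered to $n$.

\begin{proposition}\label{prop:sharp}
Let $k\ge2$ and $n\ge1$, and use the trivial relabelling. For every $d\in\{1,2,\dots,\infty\}$ there is a set $Z$ with $[F:\langle\hat Z\rangle]=d$ and
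\[
N_n=\begin{cases}0&\text{if }d\le n,\\ M_k(n)&\text{if }d>n.\end{cases}
\]
For $d=\infty$, one can choose $Z$ of depth at most $n$.
\end{proposition}

Theorem~\ref{thm:main} shows that the index is finite under a much weaker hypothesis than the existence of a winning strategy for Player~1. The \emph{duration} $\rho$ of a play is the least value of $\lfloor\len(p)/2\rfloor$ over its prefixes $p\in Z$, with $\rho=\infty$ if there are none.

\begin{corollary}\label{cor:random}
Let Player~2 choose actions independently and uniformly at random. Suppose that some strategy of Player~1 achieves
\[
\PP(\rho>n)<M_k(n)k^{-n}\ \text{ for some }n\ge1,\qquad\text{or}\qquad\E\bigl[\rho^{1/2}\bigr]<\infty .
\]
Then $\langle C_x(Z)\rangle$ has finite index for every relabelling $x$. The first inequality cannot be made weak, and the exponent $1/2$ cannot be lowered.
\end{corollary}

For codes, maximality can be replaced by an optimal bound on the Kraft sum.

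\begin{corollary}\label{cor:codes}
Let $C$ be a prefix code whose words have length at most $n$. If
\[
\sum_{c\in C}k^{-\len(c)}>1-M_k(n)k^{-n},
\]
then $\langle C\rangle$ has finite index, and this index is less than $2n$ when $k\ge3$ or $n$ is even. For all $k$ and $n$, there is a prefix code with words of length at most $n$ for which the two sides are equal and the index is infinite.
\end{corollary}

Our last result concerns the number of positions needed to obtain a finite index.

\begin{theorem}\label{thm:small}
Suppose that $Z$ is finite and that Player~1 has a winning strategy. Let $x$ be a relabelling, and let $m$ be the least integer such that $a^m\in C_x(Z)$ for some letter $a$. Then there is $Z'\subseteq Z$ with $[F:\langle C_x(Z')\rangle]<\infty$ and
\[
|Z'|\le 1+\min\bigl\{k\lceil\log_k|Z|\rceil,\ (k-1)m\bigr\}.
\]
\end{theorem}

The integer $m$ exists and is at most the depth of $Z$, so this bound is never worse than that of \cite[Theorem~5.1]{K}. The logarithmic term is optimal up to the factor $k/(k-1)$; see Remark~\ref{rem:small}.

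\subsection{Schreier Graphs and Extremal Games}

The \emph{Schreier graph} of a subgroup $H\le F$ has the right cosets of $H$ as vertices, and an edge from $Hg$ to $Hga$ for each $a\in\A$. Every letter acts on the vertices as a permutation. A word lies in $H$ exactly when the directed path that it traces from $o=H$ ends at $o$. We recall a standard fact.

\begin{lemma}\label{lem:positive}
If the Schreier graph of $H$ is strongly connected, then $H$ is generated by the words that it contains.
\end{lemma}

\begin{proof}
For each vertex $v$ choose words $g_v$ and $h_v$ leading from $o$ to $v$ and from $v$ to $o$, with $g_o$ empty. By Schreier's lemma, $H$ is generated by the elements $g_vag_{va}^{-1}=(g_vah_{va})(g_{va}h_{va})^{-1}$. Both expressions in parentheses are words in $H$.
\end{proof}

The extremal games come from the following walk. For $0<\delta\le1/2$, consider the random walk on $\mathbb Z$ whose steps are $+1,-1,0$ with probabilities $\delta,\delta,1-2\delta$. Let $\pi_s(j)$ be the probability of going from $0$ to $j$ in $s$ steps. For $j\ge0$, let $V_s(j)$ be the probability that the walk started at $j$ is positive at all times $0,\dots,s$. The reflection principle gives $V_s(j)=\sum_{-j<i\le j}\pi_s(i)$, so that
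\begin{equation}\label{eq:reflection}
V_s(0)=0,\qquad V_s(j+1)-V_s(j)=\pi_s(j)+\pi_s(j+1).
\end{equation}
Take $\delta=1/k$, and sort the walks by their number of nonzero steps. This gives
\begin{equation}\label{eq:M}
M_k(n)k^{-n}=\delta\bigl(\pi_{n-1}(0)+\pi_{n-1}(1)\bigr)=\delta V_{n-1}(1).
\end{equation}
By the local limit theorem, this quantity is asymptotic to $(\pi kn)^{-1/2}$ when $k$ is fixed and $n\to\infty$.

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Suppose that $F$ acts transitively on $\Omega=\{j\in\mathbb Z:0\le j<d\}$, and that the stabilizer $H$ of $0$ has a strongly connected Schreier graph. Let $Z$ consist of all positions $p$ of positive even length with $\hat p\in H$. By Lemma~\ref{lem:positive}, $\langle\hat Z\rangle=H$, which has index $d$. A word is safe exactly when its path from $0$ does not return to $0$.

If $d\le n$, let every letter add $1$ modulo $d$. Every path returns at time $d$, so $N_n=0$.

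If $d>n$, choose two letters $a,b$. Let $a$ exchange $2i$ with $2i+1$, and let $b$ exchange $2i+1$ with $2i+2$, whenever both points lie in $\Omega$. Unpaired points are fixed, and the other letters act trivially. The path of a uniformly random word first moves to $1$ with probability $1/k$, and otherwise stays at $0$. From the points $1,\dots,d-2$ it moves like the walk above with $\delta=1/k$. It cannot reach $d-1$ before time $n$. Hence $N_n=M_k(n)$ by~\eqref{eq:M}.

Finally, deleting the positions of length greater than $2n$ does not change $N_n$, and keeps an infinite index infinite.
\end{proof}

\section{Return Times of Doubly Stochastic Chains}\label{sec:return}

In this section $P$ is an irreducible doubly stochastic matrix on a finite set $\Omega$ with $d\ge2$ elements. We assume that every positive entry of $P$ is at least $\delta$, where $0<\delta\le1/2$. Let $(X_t)$ be the associated Markov chain, and write $Pg(v)=\E_v\,g(X_1)$. Fix $o\in\Omega$ and $n\ge1$, and put
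\[
\tau=\min\{t\ge1:X_t=o\},\qquad R_s(v)=\PP_v(X_t\ne o\text{ for }0\le t\le s).
\]

\begin{theorem}\label{thm:return}
Under these assumptions the following hold.
\begin{enumerate}
\item If some state cannot reach $o$ in fewer than $n$ steps, then $\PP_o(\tau>n)\ge\delta V_{n-1}(1)$.
\item If $\delta\le1/3$, or if $\delta=1/2$ and $n$ is even, then
\[
\PP_o(\tau>n)\ge\min\Bigl\{1,\frac{d-n}{n}\Bigr\}\,\delta V_{n-1}(1).
\]
\end{enumerate}
\end{theorem}

We shall map $\Omega$ to the real line by a potential, and compare the image of the chain with the walk on the half-line. The sources of the potential create a drift towards $0$. To give the comparison walk the same drift, we place its sites on a grid whose gaps shrink slowly.

\subsection{The Half-Line on a Shrinking Grid}

Fix a parameter $\alpha\in[0,1/n]$, and define
\[
r_j=1-\alpha j,\qquad \xi_0=0,\qquad \xi_{j+1}=\xi_j+r_j\qquad(0\le j\le n-1).
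\]
All the gaps $r_j$ are positive, and $\xi_1=1$. Let $\xi:[0,n]\to[0,\xi_n]$ be the piecewise linear interpolation of $j\mapsto\xi_j$. It is an increasing bijection, and
\begin{equation}\label{eq:gap}
\xi(y+1)-\xi(y)=1-\alpha y\qquad(0\le y\le n-1).
\end{equation}

\begin{lemma}\label{lem:concave}
Assume that $\alpha=0$, or that $\delta\le1/3$, or that $\delta=1/2$ and $n$ is even. Then there are functions $U_s:\{0,1,2,\dots\}\to[0,1]$, for $s\ge0$, with $U_s(0)=0$ and $U_{n-1}(1)=V_{n-1}(1)$, whose differences $D_s(j)=U_s(j+1)-U_s(j)$ satisfy
\begin{align}
U_{s+1}(j)&=U_s(j)-\delta\bigl(D_s(j-1)-D_s(j)\bigr)&&(j\ge1),\label{eq:heat}\\
D_s(j+1)/r_{j+1}&\le D_s(j)/r_j&&(j\ge0,\ j+s+2\le n).\label{eq:concave}
\end{align}
\end{lemma}

\begin{proof}
In the first two cases take $U_s=V_s$. In the third take $U_s=(V_s+V_{s+1})/2$. In that case the walk started at $1$ can reach $0$ only at odd times, so $V_n(1)=V_{n-1}(1)$. In all cases \eqref{eq:heat} follows by conditioning on the first step, and $D_s\ge0$ by~\eqref{eq:reflection}. It remains to prove~\eqref{eq:concave}.

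Fix $s$, and write $\pi=\pi_s$, $D=D_s$ and $\beta=(1-2\delta)/\delta\ge0$. The function $G(z)=\sum_j\pi(j)z^j=\delta^s(z+\beta+z^{-1})^s$ satisfies
\[
(z+\beta+z^{-1})\,zG'(z)=s(z-z^{-1})\,G(z).
\]
Comparing the coefficients of $z^{j+1}$ gives
\begin{equation}\label{eq:rec}
(s-j)\,\pi(j)=\beta(j+1)\,\pi(j+1)+(s+j+2)\,\pi(j+2).
\end{equation}
In particular $\pi(j+2)\le\pi(j)$ for $j\ge0$, and by symmetry also for $j=-1$. Now let $j\ge0$ and $j+s+2\le n$. Since $\alpha\le1/n$,
\begin{equation}\label{eq:ratio}
\frac{r_{j+1}}{r_j}\ge1-\frac1{n-j}\ge\frac{s+1}{s+2}.
\end{equation}

\smallskip\noindent\textbf{Case 1: $\alpha=0$.} By \eqref{eq:reflection}, $D(j)-D(j+1)=\pi(j)-\pi(j+2)\ge0$.

\smallskip\noindent\textbf{Case 2: $\delta\le1/3$.} Here $\beta\ge1$, so \eqref{eq:rec} gives
\[
(s+1)D(j)-(s+2)D(j+1)=(s+1)\pi(j)-\pi(j+1)-(s+2)\pi(j+2)\ge0 .
\]
Together with \eqref{eq:ratio}, this proves \eqref{eq:concave}.

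\smallskip\noindent\textbf{Case 3: $\delta=1/2$ and $n$ is even.} Here $\beta=0$, $\pi(i)=0$ when $i+s$ is odd, and
\[
4D(j)=\pi(j-1)+3\pi(j)+3\pi(j+1)+\pi(j+2).
\]
If $j+s$ is even, then
\[
4(s+1)D(j)-4(s+2)D(j+1)=(2s+1)\pi(j)-(2s+5)\pi(j+2).
\]
This is nonnegative, because $(s+2)\pi(j+2)\le s\pi(j)$ and $\pi(j+2)\le\pi(j)$. We conclude by~\eqref{eq:ratio}.

If $j+s$ is odd, then $j+s+3\le n$ because $n$ is even. The first inequality in \eqref{eq:ratio} then gives $r_{j+1}/r_j\ge(s+2)/(s+3)$. We have $(s+3)\pi(j+3)\le(s-1)\pi(j+1)$ by~\eqref{eq:rec}, and $\pi(j+1)\le\pi(j-1)$. Therefore
\[
4(s+3)D(j+1)=(s+3)\bigl(3\pi(j+1)+\pi(j+3)\bigr)\le4(s+2)\pi(j+1)\le4(s+2)D(j),
\]
which proves \eqref{eq:concave}.
\end{proof}

\subsection{Potentials and Their Level Sets}

Let $\nu$ be a nonnegative function on $\Omega\setminus\{o\}$. We regard it as a measure, with total mass $|\nu|$. Its \emph{potential} is the function $f\ge0$ given by $f(o)=0$ and
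\[
f(v)=\delta\,\E_v\sum_{0\le t<\tau}\nu(X_t)\qquad(v\ne o).
\]
It is finite, depends linearly on $\nu$, and satisfies $f-Pf=\delta\nu$ on $\Omega\setminus\{o\}$. Since $P$ is doubly stochastic, $\sum_vPg(v)=\sum_vg(v)$ for every function $g$. Taking $g=f$ gives
\begin{equation}\label{eq:flux}
Pf(o)=\delta|\nu| .
\end{equation}
Next take $g=(f-u)_+$, where $u\ge0$. If $f(v)>u$, then $v\ne o$ and $Pg(v)\ge Pf(v)-u=g(v)-\delta\nu(v)$. Subtracting these inequalities from $\sum_vPg(v)=\sum_vg(v)$, we obtain
\begin{equation}\label{eq:level}
\sum_{v:\,f(v)\le u}\E_v\bigl(f(X_1)-u\bigr)_+\le\delta\,\nu\{f>u\}.
\end{equation}

\begin{definition}\label{def:adm}
The measure $\nu$ is \emph{$\alpha$-admissible} if $|\nu|\le1$ and, for every $v\ne o$,
\begin{enumerate}
\item[(a)] $\nu(v)\ge\alpha\min\{1,f(v)\}$;
\item[(b)] if the inequality in (a) is strict, then $R_{n-1}(v)\ge\min\{1,f(v)\}$.
\end{enumerate}
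\end{definition}

Condition (a) makes the mass above a level decrease as fast as the gaps of the grid, as the next lemma shows. Condition (b) allows additional mass at states from which the chain is already likely enough to avoid $o$.

\begin{lemma}\label{lem:mass}
Let $\nu$ be $\alpha$-admissible. If $f(v)=\xi(y)$ for some $v\in\Omega$ and $y\in[0,n]$, then
\[
\nu\{f>f(v)\}\le1-\alpha y\qquad\text{and}\qquad\E_v\bigl(f(X_1)-f(v)\bigr)_+\le\delta(1-\alpha y).
\]
\end{lemma}

\begin{proof}
The second inequality follows from the first and \eqref{eq:level}. We prove the first by induction over the values $u=f(v)$, in increasing order. For $u=0$ it holds because $|\nu|\le1$. If $0<u\le1$, then $y=u$, and $\nu\{f>u\}\le1-\nu(v)\le1-\alpha y$ by~(a).

Let $u>1$, and let $u'=\xi(y')$ be the largest value of $f$ below $u$. By irreducibility some transition leads from $\{f\le u'\}$ to $\{f\ge u\}$, and its probability is at least $\delta$. Hence \eqref{eq:level} at the level $u'$ and the induction hypothesis give
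\[
u-u'\le\nu\{f>u'\}\le1-\alpha y' .
\]
It follows that $y\le y'+1$: this is trivial if $y'>n-1$, and follows from \eqref{eq:gap} otherwise. Since $\nu(v)\ge\alpha$ by (a),
\[
\nu\{f>u\}\le\nu\{f>u'\}-\nu(v)\le1-\alpha(y'+1)\le1-\alpha y.\qedhere
\]
\end{proof}

\subsection{Comparison with the Half-Line}

\begin{proposition}\label{prop:compare}
Assume the hypothesis of Lemma~\ref{lem:concave}. If $\nu$ is $\alpha$-admissible, then
\[
\PP_o(\tau>n)\ge|\nu|\,\delta V_{n-1}(1).
\]
\end{proposition}

\begin{proof}
Let $\Phi_s:[0,\xi_n]\to[0,1]$ be the function that is linear between consecutive grid points and satisfies $\Phi_s(\xi_j)=U_s(j)$. On $[0,1]$ we have $\Phi_s(u)=uU_s(1)$, and so $\Phi_s(u)\le\min\{1,u\}$ everywhere. We claim that
\begin{equation}\label{eq:claim}
R_s(v)\ge\Phi_s(f(v))\qquad\text{whenever }0\le s\le n-1\text{ and }f(v)\le\xi_{n-s}.
\end{equation}

The claim implies the proposition. Indeed, if $P(o,v)>0$, then $\delta f(v)\le Pf(o)\le\delta$ by~\eqref{eq:flux}, so $f(v)\le1=\xi_1$. Therefore
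\[
\PP_o(\tau>n)=\sum_vP(o,v)R_{n-1}(v)\ge U_{n-1}(1)\,Pf(o)=|\nu|\,\delta V_{n-1}(1).
\]

We prove \eqref{eq:claim} by induction on $s$. It is trivial when $f(v)=0$. It holds for $s=0$ because $R_0(v)=1$ for $v\ne o$. Assume it for some $s\le n-2$, and let $v$ be a state whose value $u=f(v)$ satisfies $0<u\le\xi_{n-s-1}$.

If the inequality in Definition~\ref{def:adm}(a) is strict at $v$, then
\[
R_{s+1}(v)\ge R_{n-1}(v)\ge\min\{1,u\}\ge\Phi_{s+1}(u),
\]
as required. We may therefore assume that $\nu(v)=\alpha\min\{1,u\}$. Write $u=\xi_j+\theta r_j$, where $0<\theta\le1$ and $j+s+2\le n$. Let $Y=f(X_1)$ for the chain started at $v$. Every value of $Y$ has probability at least $\delta$, and
\begin{equation}\label{eq:drift}
\E Y=\begin{cases}u-\delta\alpha&\text{if }j\ge1,\\ u-\delta\alpha\theta&\text{if }j=0.\end{cases}
\end{equation}

\smallskip\noindent\textbf{Step 1: how far $Y$ can leave $[\xi_j,\xi_{j+1}]$.}
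Put $A=\E(Y-\xi_{j+1})_+$ and $B=\E(\xi_j-Y)_+$. Lemma~\ref{lem:mass}, with $y=j+\theta$, gives
\begin{equation}\label{eq:up}
\E(Y-u)_+\le\delta\bigl((1-\theta)r_j+\theta r_{j+1}\bigr).
\end{equation}
If $A>0$, then $\PP(Y>\xi_{j+1})\ge\delta$, and hence
\[
\E(Y-u)_+\ge A+\delta(\xi_{j+1}-u)=A+\delta(1-\theta)r_j .
\]
Thus, whether or not $A>0$,
\begin{equation}\label{eq:A}
A\le\delta\theta r_{j+1},\qquad\text{and consequently}\qquad Y\le\xi_{j+1}+A/\delta\le\xi_{j+2}.
\end{equation}
If $j=0$, then $B=0$. If $j\ge1$, then \eqref{eq:drift} and \eqref{eq:up} give
\[
\E(u-Y)_+=\E(Y-u)_++\delta\alpha\le\delta\bigl((1-\theta)r_{j-1}+\theta r_j\bigr).
\]
When $B>0$, the left side is at least $B+\delta(u-\xi_j)=B+\delta\theta r_j$. Thus, for $j\ge1$,
\begin{equation}\label{eq:B}
B\le\delta(1-\theta)r_{j-1},\qquad\text{and consequently}\qquad Y\ge\xi_{j-1}.
\end{equation}

\smallskip\noindent\textbf{Step 2: one move of the chain.}
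Since $Y\le\xi_{j+2}\le\xi_{n-s}$, the induction hypothesis gives
\[
R_{s+1}(v)=\E_vR_s(X_1)\ge\E\,\Phi_s(Y).
\]
Let $\sigma_i=D_s(i)/r_i$ be the slope of $\Phi_s$ on $[\xi_i,\xi_{i+1}]$.

Suppose first that $j\ge1$. As $Y\in[\xi_{j-1},\xi_{j+2}]$, we have the identity
\[
\E\,\Phi_s(Y)=\Phi_s(u)-\delta\alpha\sigma_j-(\sigma_j-\sigma_{j+1})A-(\sigma_{j-1}-\sigma_j)B .
\]
By \eqref{eq:concave}, $\sigma_{j-1}\ge\sigma_j\ge\sigma_{j+1}$. We insert \eqref{eq:A} and \eqref{eq:B}, and use $r_{j+1}+\alpha=r_j=r_{j-1}-\alpha$ and then \eqref{eq:heat}:
\begin{align*}
\E\,\Phi_s(Y)&\ge\Phi_s(u)-\delta\theta\,(r_j\sigma_j-r_{j+1}\sigma_{j+1})-\delta(1-\theta)(r_{j-1}\sigma_{j-1}-r_j\sigma_j)\\
&=\theta\,U_{s+1}(j+1)+(1-\theta)\,U_{s+1}(j)=\Phi_{s+1}(u).
\end{align*}
If $j=0$, then $Y\in[0,\xi_2]$, and in the same way
\begin{align*}
\E\,\Phi_s(Y)&=\theta U_s(1)-\delta\alpha\theta\sigma_0-(\sigma_0-\sigma_1)A\\
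&\ge\theta\bigl(U_s(1)-\delta(r_0\sigma_0-r_1\sigma_1)\bigr)=\theta\,U_{s+1}(1)=\Phi_{s+1}(u).
\end{align*}
This proves \eqref{eq:claim} for $s+1$.
\end{proof}

It remains to find an admissible measure of large mass.

\begin{proof}[Proof of Theorem~\ref{thm:return}]
For the first part, let $\nu$ be the unit mass at a state $v$ that cannot reach $o$ in fewer than $n$ steps. Then $R_{n-1}(v)=1$, so $\nu$ is $0$-admissible, and Proposition~\ref{prop:compare} applies.

For the second part, consider the cube $K=[0,1]^{\Omega\setminus\{o\}}$. Given $\mu\in K$, put $\alpha_\mu=1/\max\{n,|\mu|\}$, and let $f_\mu$ be the potential of $\alpha_\mu\mu$. Define
\[
\Psi(\mu)(v)=\max\bigl\{R_{n-1}(v),\ \min\{1,f_\mu(v)\}\bigr\}.
\]
The map $\Psi:K\to K$ is continuous, so by Brouwer's theorem it has a fixed point $\mu$.

Put $\alpha=\alpha_\mu\le1/n$ and $\nu=\alpha\mu$. Then $|\nu|=\min\{1,|\mu|/n\}\le1$. The equation $\mu=\Psi(\mu)$ gives condition~(a). If the inequality in (a) is strict at $v$, the same equation gives $R_{n-1}(v)=\mu(v)>\min\{1,f_\mu(v)\}$, which is~(b). Hence $\nu$ is $\alpha$-admissible.

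Finally, $R_{n-1}(o)=0$ and every power of $P$ is doubly stochastic. The union bound therefore gives
\[
|\mu|\ge\sum_{v\in\Omega}R_{n-1}(v)\ge d-\sum_{t=0}^{n-1}\sum_{v\in\Omega}P^t(v,o)=d-n .
\]
Thus $|\nu|\ge\min\{1,(d-n)/n\}$, and Proposition~\ref{prop:compare} gives the result.
\end{proof}

\section{Algebraic Criteria Using Return Times}\label{sec:alg}

We now apply Theorem~\ref{thm:return} to games. Suppose that $F$ acts transitively, on the right, on a finite set $\Omega$. Applying a uniformly random letter at each step defines a Markov chain with
\[
P(v,v')=\frac1k\,\bigl|\{a\in\A:va=v'\}\bigr| .
\]
This matrix is an average of permutation matrices, so it is doubly stochastic, and its positive entries are at least $\delta=1/k$. It is irreducible, because the inverse of a permutation of a finite set is one of its positive powers.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $H=\langle C_x(Z)\rangle$. The set $C_x(Z)$ consists of nonempty words of $H$. Hence a word is safe whenever its path in the Schreier graph, started at $o=H$, does not return to $o$.

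Suppose that $d<\infty$. We may assume $d\ge2$, since otherwise the bound is trivial. For the action on the cosets of $H$ we have $N_n\ge k^n\,\PP_o(\tau>n)$. The second part follows from Theorem~\ref{thm:return}(2) and~\eqref{eq:M}.

Suppose that $d=\infty$. We pass to a finite action by the completion argument of M.~Hall~\cite{Hall}. Let $\Omega$ be a ball around $o$ in the Schreier graph, with directions ignored, that has radius at least $n$ and at least $k^n$ vertices. The edges labelled by a given letter, with both ends in $\Omega$, form a partial injection of $\Omega$. Extend it in any way to a permutation of $\Omega$. These permutations define an action of $F$, which is transitive because the ball is connected. The paths of length $n$ from $o$ are unchanged, so again $N_n\ge k^n\,\PP_o(\tau>n)$.

Each word sends exactly one point of $\Omega$ to $o$. So at most $1+k+\dots+k^{n-1}<k^n$ points can reach $o$ in fewer than $n$ steps. The first part now follows from Theorem~\ref{thm:return}(1) and~\eqref{eq:M}.
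\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:random}]
Suppose that $\langle C_x(Z)\rangle$ has infinite index. Each $x_q$ is a permutation, so following $s_w$ for a uniformly random $w\in\A^n$ amounts to playing independent uniform actions in the first $n$ rounds. Hence, against every strategy of Player~1,
\[
\PP(\rho>n)\ge N_nk^{-n}\ge M_k(n)k^{-n}\qquad(n\ge1).
\]
The right side has order $n^{-1/2}$, so $\E[\rho^{1/2}]=\sum_{n\ge0}(\sqrt{n+1}-\sqrt n)\,\PP(\rho>n)=\infty$. Thus neither hypothesis can hold.

For optimality, take the game of infinite index and infinite depth constructed in the proof of Proposition~\ref{prop:sharp}. There $\PP(\rho>n)=M_k(n)k^{-n}$ for all $n\ge1$, and so $\E[\rho^\gamma]<\infty$ for $0<\gamma<1/2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:codes}]
Let $Z$ be the set of positions $p$ of even length with $\hat p\in C$. Then $\hat Z=C$. Since $C$ is a prefix code, the trivial relabelling gives
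\[
N_n=k^n\Bigl(1-\sum_{c\in C}k^{-\len(c)}\Bigr)<M_k(n),
\]
and Theorem~\ref{thm:main} yields the assertions about the index. For equality, let $Z$ be the set of depth at most $n$ and infinite index in Proposition~\ref{prop:sharp}, and take the words of $\hat Z$ that have no proper prefix in $\hat Z$.
\end{proof}

\section{Small Generating Sets via Maximal Prefix Codes}\label{sec:small}

We use the following observation. If a nonempty finite set of right cosets of $H$ is mapped into itself by every letter, then every letter permutes it. It is then invariant under $F$, and so it contains all the cosets.

\begin{proof}[Proof of Theorem~\ref{thm:small}]
No strategy $s_\omega$ is winning for Player~2, so every $\omega\in\A^{\N}$ has a prefix in $C_x(Z)$. In particular $m$ exists. Let $C$ be the set of words of $C_x(Z)$ with no proper prefix in $C_x(Z)$. Every infinite sequence has exactly one prefix in $C$, that is, $C$ is a finite maximal prefix code. It is enough to find subsets of $C$ of the two stated sizes that generate subgroups of finite index, and to choose one position of $Z$ for each of their words.

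\smallskip\noindent\textbf{The logarithmic bound.}
Put $\ell=\lceil\log_k|Z|\rceil$, so that $|C|\le k^\ell$. Let $S$ be the finite set of nonempty suffixes of words of $C$. It contains at most $\min\{k^t,k^\ell\}$ words of length $t$. The expected number of prefixes in $S$ of a uniformly random infinite sequence is therefore strictly less than
\[
\ell+\sum_{t>\ell}k^{\ell-t}\le\ell+1 .
\]
Fix a sequence $\omega$ that has at most $\ell$ prefixes in $S$.

Let $Q$ be the set of proper prefixes of words of $C$, including the empty word $\varepsilon$. If $w\in Q$ and $a\in\A$, then $wa\in Q\cup C$ by maximality. For $w\in Q\cup C$, there is a unique prefix $e(w)$ of $\omega$ such that $w\,e(w)\in C$. If $w\in Q$, then $e(w)\in S$. Thus $e$ takes at most $\ell$ values on $Q$.

Among the subsets of $Q$ that contain $\varepsilon$, are closed under taking prefixes, and on which $e$ is injective, choose a maximal one $L$. Then $|L|\le\ell$. Define
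\[
C'=\{e(\varepsilon)\}\cup\{wa\,e(wa):w\in L,\ a\in\A\}\subseteq C,\qquad H=\langle C'\rangle .
\]
We have $|C'|\le k\ell+1$. Since $L$ is closed under taking prefixes, $w\,e(w)\in C'$ for every $w\in L$.

Let $w\in L$ and $a\in\A$. If $wa\in C$, then $e(wa)$ is empty, so $wa\in C'$ and $Hwa=H$. If $wa\in Q$, the maximality of $L$ gives $w'\in L$ with $e(w')=e(wa)$, and
\[
Hwa=He(wa)^{-1}=He(w')^{-1}=Hw' .
\]
So every letter maps $\{Hw:w\in L\}$ into itself, and $[F:H]\le\ell$.

\smallskip\noindent\textbf{The bound in terms of $m$.}
Let $a^m\in C_x(Z)$. By the minimality of $m$, we have $a^m\in C$. For $0\le i<m$ and $b\ne a$, the prefix in $C$ of the sequence $a^ibaaa\cdots$ has the form $a^iba^j$. (Such words are known as bayonets in the theory of codes~\cite{BPR}.) Let $H$ be generated by these $(k-1)m$ words and $a^m$. The coset $Ha^i$ depends only on $i$ modulo $m$, and $Ha^ib=Ha^{-j}$ for each of the chosen words. So every letter maps $\{Ha^i:0\le i<m\}$ into itself, and $[F:H]\le m$.
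\end{proof}

\begin{remark}\label{rem:small}
Let $Z$ consist of the $k^\ell$ positions of length $2\ell$ in which Player~1 always plays one fixed letter. Player~1 can win, and $\hat Z=\A^\ell$ generates a subgroup of index $\ell$. A subgroup of finite index generated by part of $\hat Z$ has index at least $\ell$. By the Nielsen--Schreier formula, its rank is at least $(k-1)\ell+1$. Hence $(k-1)\log_k|Z|+1$ positions may be necessary.
\end{remark}

\section{Further Discussion}\label{sec:further}

The letters need not be chosen uniformly. Suppose that Player~2 draws the letters of $w\in\A^n$ independently from a distribution whose least weight is $\delta>0$. The chain of Section~\ref{sec:alg} is then a weighted average of permutation matrices, and Theorem~\ref{thm:return} still applies. In particular, if the index is infinite, $w$ is safe with probability at least $\delta V_{n-1}(1)$.

Allowing a relabelling to depend on the whole history also strengthens the criterion.

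\begin{example}
Let $\A=\{0,1\}$ and
\[
Z=\{\langle0,0,0,0\rangle,\ \langle0,1,0,0\rangle,\ \langle1,0,0,1\rangle,\ \langle1,1,0,1\rangle\}.
\]
For every relabelling of the kind used in~\cite{K}, we have $C_x(Z)=\A^2$, a maximal prefix code that generates a subgroup of index $2$. Nevertheless Player~2 wins by playing $a_4=1-a_1$. (So the ``if'' direction of \cite[Theorem~3.4]{K}, which is not used here, fails as stated.) The relabelling with $c_x(p)=\langle a_2,\,a_1+a_4 \bmod 2\rangle$ detects this. It gives two words of even length, and by the Nielsen--Schreier formula they generate a subgroup of infinite index.
\end{example}

Two ranges of finite index are not settled. The first is $k=2$ with $n$ odd, where the averaging in Lemma~\ref{lem:concave} would lower the value $U_{n-1}(1)$. Since $N_{n+1}\le2N_n$, Theorem~\ref{thm:main} applied to $n+1$ still gives
\[
N_n\ge\tfrac12M_2(n+1)=\frac{n}{n+1}\,M_2(n)\qquad\text{if }d\ge2n+2 .
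\]
The full bound $M_2(n)$ holds if $d\ge2^n$, by Theorem~\ref{thm:return}(1) and the count at the end of the proof of Theorem~\ref{thm:main}. The second range is $n<d<2n$, where our lower bound is smaller than the value in Proposition~\ref{prop:sharp}. We do not know whether $N_n\ge M_k(n)$ holds for all $k$ and $n$ as soon as $d>n$.

\end{document}
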